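# Achievable accuracy under classification noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Boosting shows that, with clean labels, an efficient learner that beats random guessing on every distribution can be made arbitrarily accurate. When labels are flipped at rate $\eta$, the best known general guarantee is error $\eta$, and this is known to be optimal only for black-box boosters. This raises the question of which accuracies concept classes can actually have under noise. We answer it by characterising the function $e(\eta)$ that gives the least error attainable in polynomial time at each noise rate. We show unconditionally that, as long as $e(\eta)<1/2$, the odds of $e(\eta)$ divided by the odds of $\eta$ cannot decrease with $\eta$. Conversely, assuming indistinguishability obfuscation, one-way functions and the non-uniform exponential time hypothesis, every function obeying this law is realised by some concept class. In particular, there is a single class, weakly learnable at every noise rate, whose least attainable error is exactly $\eta$ at every rate. The guarantee of Kalai and Servedio is therefore optimal among all efficient algorithms.

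## 1 Introduction

A concept class is *weakly learnable* if an efficient algorithm can predict its labels slightly better than chance under every distribution. Kearns (1988) asked whether the accuracies that efficient algorithms can reach form a hierarchy. Schapire (1990) showed that they do not: a weakly learnable class can be learned to any accuracy.

This collapse was proved for clean labels. Under *random classification noise* (Angluin and Laird, 1988), each label is flipped independently with probability $\eta<1/2$, while error is still measured against the true concept. Here, Kalai and Servedio (2005) boost a noise-tolerant weak learner to error arbitrarily close to $\eta$. They also show that no efficient *black-box* booster does better. Their lower bound does not exhibit an efficiently weakly learnable class on which all algorithms fail.

Two questions thus remain:

1. Is the noise rate a real barrier, or can an algorithm that exploits the structure of the class always pass it?
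2. If a class can be learned to a given error at one noise rate, what follows at other rates?

Both concern the *error profile* $e_{\mathcal C}(\eta)$ of a class $\mathcal C$, the infimum of the errors attainable in polynomial time at noise rate $\eta$. We determine which functions are error profiles. Our contributions are:

**(C1)** We show that for every class, and all rates $\eta<\eta'$ with $e_{\mathcal C}(\eta')<1/2$,
$$
\frac{e_{\mathcal C}(\eta)}{1-e_{\mathcal C}(\eta)}\cdot\frac{1-\eta}{\eta}\;\le\;\frac{e_{\mathcal C}(\eta')}{1-e_{\mathcal C}(\eta')}\cdot\frac{1-\eta'}{\eta'} .\tag{1}
$$
The proof is a reduction that converts spare noise tolerance into accuracy (Theorem 2).

**(C2)** We show, under the three assumptions of §3.3, that (1) is the only constraint. Every function satisfying it is the profile of a class that is efficiently learnable from clean labels (Theorem 3). The same construction shows that the error $\eta$ of Kalai and Servedio cannot be improved by any efficient algorithm (Corollary 7).

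We discuss earlier work in §2 and fix notation in §3. We establish (C1) in §4 and (C2) in §5, and examine particular profiles in §6. Proofs are in Appendix A.

## 2 Related work

Our results draw on two lines of work.

### 2.1 Boosting with noisy labels

Statistical query algorithms tolerate classification noise (Kearns, 1998) and can be boosted (Aslam and Decatur, 1993). A class that is weakly learnable from statistical queries therefore has profile zero. However, not every noise-tolerant algorithm is of this kind (Blum, Kalai and Wasserman, 2003).

The closest work is that of Kalai and Servedio (2005). From a weak learner that tolerates every noise rate, they obtain error $\eta+\tau$ for any $\tau>0$. Assuming one-way functions, they rule out black-box boosting below $\eta$. Long and Servedio (2005) give a simpler noise-tolerant booster. Diakonikolas et al. (2021) treat Massart noise, again with a black-box lower bound.

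Our reduction uses Kalai and Servedio's idea of rebalancing on observed labels, and the decision-tree potential argument of Kearns and Mansour (1999). It needs a learner at only one noise rate, and extracts the optimal amount from that learner's accuracy.

### 2.2 Hardness from obfuscation

Ishai et al. (2022) build wiretap codes from an obfuscated program that opens only on sufficiently clean input. Ishai et al. (2023) prove such programs secure from indistinguishability obfuscation, by hiding a list-decodable code in a hybrid experiment. We borrow both ideas.

Their program reads a noisy copy of one fixed string. In our setting, the adversary sees any polynomial number of examples, and the program must accept examples from any distribution. We therefore need a code that can be decoded from *any* small set of positions (Lemma 6).

We also use punctured programming (Sahai and Waters, 2014), input-by-input hybrids (Canetti et al., 2015), and the idea of combining obfuscation with worst-case hardness (Komargodski et al., 2014).

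## 3 Background and notation

Table 1 collects the main symbols. Logarithms are to base two.

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $c$ | target concept | $o(p)$ | odds $p/(1-p)$ |
| $\eta$ | noise rate | $\rho_0,\rho_1$ | purities of the observed classes |
| $\pi$ | base rate $\Pr[c(x)=1]$ | $\Lambda(h)$ | mean difference of $h$ |
| $D_y,\ \tilde D_y$ | true and observed class-conditionals | $e_{\mathcal C}$ | error profile |

*Table 1: Main symbols.*

### 3.1 Learning with classification noise

A concept class is a sequence $\mathcal C=(\mathcal C_n)$ of sets of Boolean functions with circuits of size $\mathrm{poly}(n)$. The oracle $\mathrm{EX}_\eta(c,D)$ draws $x\sim D$ and returns $(x,\tilde y)$, where $\tilde y$ is $c(x)$ flipped with probability $\eta$. The error of $h$ is $\mathrm{err}(h)=\Pr_{x\sim D}[h(x)\ne c(x)]$.

Let $\mathcal R$ be the set of rationals in $(0,1/2)$. For constants $\eta\in\mathcal R$ and $\varepsilon>0$, the class is *$(\eta,\varepsilon)$-learnable* if some $\mathrm{poly}(n)$-time algorithm does the following. For all large $n$, all $c\in\mathcal C_n$ and all $D$, given $\mathrm{EX}_\eta(c,D)$, it outputs a circuit of error at most $\varepsilon$ with probability at least $2/3$. The algorithm may depend on $\eta$ and $\varepsilon$. The *error profile* is
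$$
e_{\mathcal C}(\eta)=\inf\{\varepsilon:\ \mathcal C\text{ is }(\eta,\varepsilon)\text{-learnable}\}.
$$
Constant hypotheses show that $e_{\mathcal C}\le 1/2$.

We call $e:\mathcal R\to[0,1/2]$ *admissible* if it satisfies (1), that is, if
$$
\frac{o(e(\eta))}{o(\eta)}\le \frac{o(e(\eta'))}{o(\eta')}\qquad\text{whenever }\eta<\eta'\text{ and }e(\eta')<1/2 .
$$

### 3.2 Mutual contamination

Suppose $0<\pi<1$. Let $D_y$ be the law of $x$ given $c(x)=y$, and $\tilde D_y$ its law given $\tilde y=y$. The observed classes are *mutually contaminated* versions of the true ones (Scott et al., 2013):
$$
\tilde D_y=\rho_yD_1+(1-\rho_y)D_0,\qquad o(\rho_0)=o(\pi)\,o(\eta),\qquad o(\rho_1)=o(\pi)/o(\eta).\tag{2}
$$
We call $\rho_y=\Pr[c(x)=1\mid\tilde y=y]$ the *purity* of the observed class $y$, and write $\rho(\pi,\eta)=(\rho_0,\rho_1)$. In these terms, admissibility says that the purity $\rho_1(e(\eta),\eta)$ does not decrease with $\eta$ while $e<1/2$.

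The *mean difference* of a hypothesis is $\Lambda(h)=\mathbb E_{D_1}h-\mathbb E_{D_0}h$. It does not depend on the base rate, and by (2) contamination only rescales it:
$$
\mathbb E_{\tilde D_1}h-\mathbb E_{\tilde D_0}h=(\rho_1-\rho_0)\,\Lambda(h).\tag{3}
$$
This is the identity behind Theorem 2 of Lamy et al. (2019); see also Blum and Mitchell (1998) and Menon et al. (2015).

### 3.3 Computational assumptions

If $\mathrm{NP}\subseteq\mathrm{BPP}$, minimising disagreements gives every class profile zero. Lower bounds therefore need assumptions. Ours are the following, with security always against polynomial-size circuits.

**(A1)** *Indistinguishability obfuscation exists* (Barak et al., 2001; see Jain et al., 2021, for a construction). This is an efficient randomised map $i\mathcal O$ on circuits that always preserves the function computed. Its outputs on two equivalent circuits of equal size are indistinguishable.

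**(A2)** *One-way functions exist.* These yield *puncturable* pseudorandom functions $F:\{0,1\}^n\to\{0,1\}^n$ (Goldreich et al., 1986; Boneh and Waters, 2013). For each $z$, one can derive a punctured key that evaluates $F$ everywhere except at $z$. Given that key, $F(z)$ is indistinguishable from uniform.

**(A3)** *The exponential time hypothesis* (Impagliazzo and Paturi, 2001) *holds non-uniformly.* For some $c_0>0$, 3-SAT on $k$ variables has no circuits of size $O(2^{c_0k})$.

## 4 Trading noise tolerance for accuracy

We first show that every profile is admissible. This section uses no assumptions.

### 4.1 Remixing the observed classes

By mixing $\tilde D_0$ and $\tilde D_1$, a learner can produce any purity in $[\rho_0,\rho_1]$. A noisier problem needs a shorter interval on the log-odds scale, and the slack can be spent on moving the base rate.

**Lemma 1.** *Let $\eta<\eta'$ be in $\mathcal R$ and put $\omega=o(\eta')/o(\eta)$. Let $D$ have base rate $\pi\in(0,1)$. Suppose we are given rationals $\hat\pi,\pi'\in(0,1)$ with*
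$$1/\omega\le o(\pi')/o(\hat\pi)\le\omega .$$
*Then, using at most $1/\eta$ calls to $\mathrm{EX}_\eta(c,D)$ in expectation, we can simulate one call to $\mathrm{EX}_{\eta'}\big(c,\ \pi'D_1+(1-\pi')D_0\big)$ within total variation distance $|\pi-\hat\pi|/\eta$.*

### 4.2 Algorithmic implications

A learner with error $\varepsilon'$ may return a constant when one class has mass below $\varepsilon'$. If we first remix so that both classes are heavier than $\varepsilon'$, it must return a hypothesis with positive mean difference. The mean difference ignores the base rate, so this hypothesis is also informative on the original distribution. By (3), we can recognise it from noisy data. Splitting on it and recursing gives the following.

**Theorem 2.** *Let $\eta<\eta'$ be in $\mathcal R$, and let $\mathcal C$ be $(\eta',\varepsilon')$-learnable with $\varepsilon'<1/2$. Define $\varepsilon$ by*
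$$o(\varepsilon)=o(\varepsilon')\cdot o(\eta)/o(\eta').$$
*Then $\mathcal C$ is $(\eta,\varepsilon+\tau)$-learnable for every $\tau>0$. Consequently, every error profile is admissible.*

For example, error $10\%$ at noise rate $40\%$ yields error arbitrarily close to $1/55$ at noise rate $10\%$.

## 5 Realising every admissible profile

Our second result shows that nothing beyond Theorem 2 holds in general.

**Theorem 3.** *Assume (A1)–(A3). For every admissible $e$, there is a concept class $\mathcal C$ with $e_{\mathcal C}(\eta)=e(\eta)$ for all $\eta\in\mathcal R$. From clean labels, $\mathcal C$ is learnable to error $\varepsilon$ in time $\mathrm{poly}(n,1/\varepsilon)$.*

The class is built so that learning amounts to producing two sets of examples with prescribed purities.

### 5.1 Classes with a purity lock

Fix nonempty sets $A_n\subseteq[0,1]^2$, and put $\kappa_n=n^{-1/3}$. Distances in $[0,1]^2$ are in the maximum norm.

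Let $g:\{0,1\}^k\to\{0,1\}$ with $k\le n$. A *batch* is a tuple $B$ of $n$ distinct points of $\{0,1\}^k$. Its purity $g(B)$ is the average of $g$ over $B$. Define
$$
\mathrm{Lock}_g(B_0,B_1,z)=
\begin{cases}
g(z)&\text{if $B_0,B_1$ are batches and }\operatorname{dist}\big((g(B_0),g(B_1)),A_n\big)\le2\kappa_n,\\
0&\text{otherwise.}
\end{cases}
$$
The distance test is a table of $(n+1)^2$ bits, so the lock has a small circuit whenever $g$ does.

An instance is a pair $(w,z)$. The *header* $w=(k,\Pi)$ consists of an integer $k\le n$ and a circuit $\Pi$ described by at most $W(n)$ bits, and $z\in\{0,1\}^k$. The class $\mathcal C[A]$ contains the concepts
$$
c(w,z)=\begin{cases}g(z)&\text{if }w=w^*,\\0&\text{otherwise,}\end{cases}
$$
where $g$ has a circuit of size $P(n)$ and the circuit in $w^*$ computes $\mathrm{Lock}_g$. Here $P$ is a polynomial fixed in Appendix A.5, and $W(n)$ bounds the output length of $i\mathcal O$ on circuits of size $P(n)$.

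### 5.2 Opening the lock

The learner memorises frequent instances and feeds the two observed classes to the lock.

> **Algorithm 1.** Learner for $\mathcal C[A]$.
>
> **Input:** noisy examples, the noise rate, and a slack $\tau>0$.
>
> 1. Put $\zeta=\tau/(400n^2)$ and draw a sample. Let $H$ be the set of instances with empirical frequency at least $\zeta/2$. Label each by majority vote.
> 2. Draw a second sample. For each header $w=(k,\Pi)$ in it and each $y\in\{0,1\}$, let $B_y^w$ consist of the points $z$ of the first $n$ examples outside $H$ with header $w$ and observed label $y$.
> 3. Form the following candidates, as functions of $(w',z)$:
>    - (a) the majority labels on $H$, and $0$ elsewhere;
>    - (b) for each $w$, the majority labels on $H$, and $\mathbf 1[w'=w]$ elsewhere;
>    - (c) for each $w$ whose two tuples are complete, $\Pi(B^w_0,B^w_1,z)$ if $w'=w$, and $0$ otherwise.
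> 4. **Return** the candidate with the fewest disagreements on a third sample.

Its error is governed by the most balanced base rate at which the lock may stay shut. With $\sup\emptyset=0$, let
$$
\beta_n(\eta)=\sup\big\{\min(\pi,1-\pi):\ 0<\pi<1,\ \operatorname{dist}(\rho(\pi,\eta),A_n)>\kappa_n\big\}.
$$

**Lemma 4.** *For all large $n$, every real $\eta\in[0,1/2)$, every concept in $\mathcal C[A]$ and every distribution, Algorithm 1 has error at most $\beta_n(\eta)+\tau$ with probability at least $2/3$. It runs in time $\mathrm{poly}(n,1/\tau,1/(1-2\eta))$.*

### 5.3 Purity cannot be amplified

Remixing only reaches purities in $[\rho_0,\rho_1]$. If the lock demands a purity outside this interval, no efficient learner beats the constant hypothesis.

**Lemma 5.** *Assume (A1)–(A3). Let $\pi,\eta\in\mathcal R$ and $(\rho_0,\rho_1)=\rho(\pi,\eta)$. Suppose that for some $\gamma>0$ and all large $n$,*
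$$
A_n\cap\Big[\rho_0-\frac{\gamma}{\log n},\ \rho_1+\frac{\gamma}{\log n}\Big]^2=\emptyset .\tag{4}
$$
*Then $e_{\mathcal C[A]}(\eta)\ge\pi$.*

The proof generates the data in the order suggested by (2): first the observed label, then the true label. The true labels are masked by an encoding of a satisfying assignment $K$ of a given formula. A batch with unusual purity is correlated with that encoding, and so reveals $K$. This lets us build the lock without knowing $K$, and turns a learner into a satisfiability algorithm.

The batch may be chosen adversarially, so we need the following code. Its block length is $2^k=n^{s/6}$, an arbitrarily large polynomial in $n$. It can nevertheless be decoded from any $n$ positions by a circuit of fixed polynomial size.

**Lemma 6.** *There is an absolute constant $c_1$ such that the following holds for every integer $s\ge1$ and all large $\ell$. Put $k=s^2\ell$ and $n=2^{6s\ell}$, and let $1\le r\le k$. There are an encoder*
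$$(K,z)\in\{0,1\}^k\times\{0,1\}^k\ \longmapsto\ \mathrm{Enc}_K(z)\in\mathbb F_2^r$$
*and a decoder, both circuits of size at most $n^{c_1}$. The decoder takes a nonzero $\lambda\in\mathbb F_2^r$, a batch $B$, and weights $\alpha(z)\in[-1,1]\cap2^{-k}\mathbb Z$. It outputs a list containing every $K$ with*
$$
\sum_{z\in B}\alpha(z)(-1)^{\lambda\cdot \mathrm{Enc}_K(z)}\ge n/k^3 .\tag{5}
$$

## 6 Case studies

### 6.1 Case study: the limit of boosting

Question 1 of §1 is answered by a lock that opens once half of a batch is positive.

**Corollary 7.** *Assume (A1)–(A3). There is a class $\mathcal C$ such that:*

1. *one algorithm attains error $\min\{\eta,\ \tfrac12-n^{-1/3}\}+\tau$ for every $\eta\in[0,1/2)$ and every distribution, in time $\mathrm{poly}(n,1/\tau,1/(1-2\eta))$;*
2. *for every $\eta\in\mathcal R$ and every constant $\varepsilon<\eta$, no polynomial-time algorithm attains error $\varepsilon$ at noise rate $\eta$.*

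Taking $\tau=n^{-1/3}/2$ in the first part gives a weak learner whose advantage does not depend on the noise rate. Even so, no efficient algorithm improves on the error that the booster of Kalai and Servedio guarantees.

### 6.2 Case study: possible and impossible profiles

The functions $\eta$, $\eta^2$ and $\min(2\eta,1/2)$ are admissible, so under (A1)–(A3) each is the profile of some class. By contrast, no class has profile $\eta/2$, because
$$\frac{o(\eta/2)}{o(\eta)}=\frac{1-\eta}{2-\eta}$$
is decreasing. Likewise, a profile cannot take the same value in $(0,1/2)$ at two different rates.

## 7 Conclusion and future work

Under classification noise, the hierarchy of achievable accuracies does not collapse, and under (A1)–(A3) its shape is described exactly by the odds law (1). Our hard classes are artificial, and the characterisation concerns constant error and constant noise rates. It would be interesting to remove (A3), to find a natural class with profile $\eta$, and to extend the characterisation to more than two labels.

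## Appendix A. Proofs

### A.1 Proof of Lemma 1

By (2) and the hypothesis on $\pi'$,
$$
o(\hat\pi)\,o(\eta)\le o(\pi')\,o(\eta')\le o(\pi')/o(\eta')\le o(\hat\pi)/o(\eta).
$$
Hence for each $y$ there is $\theta_y\in[0,1]$ with
$$\rho_y(\pi',\eta')=\theta_y\,\rho_1(\hat\pi,\eta)+(1-\theta_y)\,\rho_0(\hat\pi,\eta).$$
Draw $y\in\{0,1\}$ with $\Pr[y=1]=\eta'+(1-2\eta')\pi'$. Draw $x$ from $\tilde D_1$ with probability $\theta_y$, and from $\tilde D_0$ otherwise. Output $(x,y)$. Each observed label has probability at least $\eta$, so rejection sampling takes at most $1/\eta$ calls in expectation.

The label $y$ has the required law. Given $y$, the instance is drawn from a mixture of $D_1$ and $D_0$. Its weight on $D_1$ differs from the required one by at most $\max_j|\rho_j(\pi,\eta)-\rho_j(\hat\pi,\eta)|$. The claim follows because
$$\frac{\partial\rho_j}{\partial\pi}=\frac{\eta(1-\eta)}{\Pr[\tilde y=j]^2}\le\frac1\eta .\qquad\blacksquare$$

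### A.2 Proof of Theorem 2

By continuity, we may take $\varepsilon'$ and $\tau$ rational, with $\varepsilon+\tau<1/2$. Let the given learner use at most $M=\mathrm{poly}(n)$ examples. With $\omega$ as in Lemma 1, define constants $p,\Delta,J$ by
$$
o(p)=\min\{1,\ \omega\,o(\varepsilon+\tau)\},\qquad \Delta=1-\varepsilon'/p,\qquad J=\lceil4/(\tau^3\Delta^2)\rceil .
$$
Since $\omega\,o(\varepsilon)=o(\varepsilon')<1$, we have $p>\varepsilon'$ and so $\Delta>0$.

**The tree.** We grow a binary decision tree of depth at most $J$. It has constantly many nodes, so we may give each step below a sufficiently small constant failure probability. Let a node $v$ have mass $D(v)$ and base rate $\pi_v$. A node of depth less than $J$ is processed as follows.

1. Estimate $D(v)$ within $\tau2^{-J}$. If the estimate is at most $2\tau2^{-J}$, make $v$ a *light* leaf. Otherwise $D(v)\ge\tau2^{-J}$, and we can sample from $v$ by rejection.
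2. Estimate $\pi_v$ within $\min\{\tau/2,\ \eta/(10M)\}$, using $\Pr[\tilde y=1\mid v]=\eta+(1-2\eta)\pi_v$. If the estimate $\hat\pi$ lies outside $[\varepsilon+\tau,\,1-\varepsilon-\tau]$, make $v$ a *settled* leaf with label $\mathbf 1[\hat\pi>1/2]$.
3. Otherwise, split $v$ by a hypothesis whose mean difference within $v$ is at least $\Delta/2$.

**Finding the split.** Choose $\pi'$ so that $o(\pi')$ is the point of $[o(\hat\pi)/\omega,\ \omega\,o(\hat\pi)]$ nearest to $1$. Then $\min(\pi',1-\pi')\ge p$. Run the learner on the oracle that Lemma 1 provides for $D$ conditioned on $v$. With probability at least $2/3-1/10$, its output $h$ satisfies
$$
\varepsilon'\ \ge\ \pi'\Pr_{D_1}[h=0]+(1-\pi')\Pr_{D_0}[h=1]\ \ge\ p\,(1-\Lambda(h)),
$$
where all quantities are conditioned on $v$. Thus $\Lambda(h)\ge\Delta$.

Repeat this a constant number of times. Since $\pi_v\in[\tau/2,1-\tau/2]$, the factor $\rho_1-\rho_0$ in (3) is bounded below by a positive constant. So on a large enough fresh sample, the hypothesis with the largest observed mean difference has $\Lambda(h)\ge\Delta/2$.

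**The error.** Consider the potential $\sum_vD(v)\pi_v(1-\pi_v)$ over current leaves. It lies in $[0,1/4]$. By the law of total variance, splitting $v$ by $h$ lowers it by
$$
D(v)\,\frac{\mathrm{Cov}(c,h\mid v)^2}{\mathrm{Var}(h\mid v)}\ \ge\ 4D(v)\big(\pi_v(1-\pi_v)\Lambda(h)\big)^2\ \ge\ D(v)\,\frac{\tau^2\Delta^2}{16}.
$$
Let $u$ be the total mass of the leaves at depth $J$. At each of the $J$ earlier depths, nodes of total mass at least $u$ were split. Hence $Ju\tau^2\Delta^2/16\le1/4$, which gives $u\le\tau$.

Light leaves have total mass at most $3\tau$. Settled leaves have conditional error at most $\varepsilon+3\tau/2$. With arbitrary labels on the unsettled leaves, the tree therefore has error at most $\varepsilon+6\tau$.

Rescaling $\tau$ and truncating the rejection sampling gives the first claim. Letting $\varepsilon'$ decrease to $e_{\mathcal C}(\eta')$ gives admissibility. $\blacksquare$

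### A.3 Proofs of Theorem 3 and Corollary 7

These proofs use Lemmas 4 and 5, which are proved below.

**Theorem 3.** Let $\mathcal R_n$ be the set of rates in $\mathcal R$ with denominator at most $\log n$. Take $\mathcal C=\mathcal C[A]$ with
$$
A_n=\{(0,1)\}\cup\big\{\rho(\pi',\eta'):\ \eta'\in\mathcal R_n,\ \ e(\eta')<\tfrac12,\ \ \pi'\in(0,1)\cap[e(\eta'),1-e(\eta')]\big\}.
$$

*Upper bound.* Each $\eta\in\mathcal R$ lies in $\mathcal R_n$ for large $n$. Then $\beta_n(\eta)\le e(\eta)$, so Lemma 4 gives $e_{\mathcal C}(\eta)\le e(\eta)$. With clean labels the purities are $(0,1)\in A_n$. Thus $\beta_n(0)=0$, which gives the claim about clean labels.

*Lower bound.* Fix $\eta\in\mathcal R$ and a rational $\pi$ with $0<\pi<e(\eta)$. Write $(\rho_0,\rho_1)=\rho(\pi,\eta)$. By Lemma 5, it suffices to verify (4).

The point $(0,1)$ lies outside the square for large $n$, since $\rho_0>0$. Consider any other point $(a_0,a_1)=\rho(\pi',\eta')$ of $A_n$.

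If $\eta'\ge\eta$, admissibility gives
$$a_1\ \ge\ \rho_1(e(\eta'),\eta')\ \ge\ \rho_1(e(\eta),\eta).$$
The right side is a constant strictly larger than $\rho_1$.

If $\eta'<\eta$, the bound on denominators gives $\eta-\eta'=\Omega(1/\log n)$, with a constant depending only on $\eta$. By (2),
$$
\log\frac{o(a_1)}{o(a_0)}=-2\log o(\eta')\ \ge\ \log\frac{o(\rho_1)}{o(\rho_0)}+\Omega(1/\log n).
$$
On the square in (4), the left side is at most $\log(o(\rho_1)/o(\rho_0))+O(\gamma/\log n)$. So (4) holds for a small enough $\gamma$. $\blacksquare$

**Corollary 7.** Take $A_n=[0,1]\times[1/2,1]$. If $\pi\ge\eta$, then $\rho_1\ge1/2$. If $\pi\ge1/2-\kappa_n$, then $\rho_1\ge\pi\ge1/2-\kappa_n$. Hence $\beta_n(\eta)\le\min\{\eta,\ 1/2-\kappa_n\}$, and Lemma 4 gives the first part.

For rational $0<\pi<\eta$ we have $\rho_1<1/2$, so (4) holds. Lemma 5 gives the second part. $\blacksquare$

### A.4 Proof of Lemma 4

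By Chernoff bounds, a first sample of polynomial size ensures the following with probability at least $0.99$: the set $H$ contains every instance of mass at least $\zeta$, and all of its at most $2/\zeta$ majority labels are correct. Condition on this event.

Let $U$ be the set of instances outside $H$ with the target's header $w^*$. Let $\mu=D(U)$, and let $\pi$ be the base rate on $U$. The target is zero outside $H\cup U$. We show that with probability at least $0.9$, some candidate has error at most $\beta_n(\eta)+\tau/2$.

Candidate (a) has error $\mu\pi$, which suffices if $\mu\le\tau/2$. Otherwise, a second sample of size $O(n/\tau)$ contains $w^*$ with probability at least $0.99$. Candidate (b) for $w^*$ then has error $\mu(1-\pi)$. So we may assume that
$$\mu\min(\pi,1-\pi)>\beta_n(\eta)+\tau/2 .$$

This has two consequences. First, $\rho(\pi,\eta)$ is within $\kappa_n$ of $A_n$. Second, each event $\{x\in U,\ \tilde y=y\}$ has probability at least $\tau/4$, so both tuples $B_y^{w^*}$ are complete with probability at least $0.99$.

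The entries of $B^{w^*}_y$ are independent draws from a distribution whose atoms have mass at most $4\zeta/\tau$, and under which $g$ has mean $\rho_y(\pi,\eta)$. Each tuple therefore contains a repeat with probability at most $2n^2\zeta/\tau=1/200$. By Hoeffding's inequality, its purity deviates from $\rho_y$ by more than $\kappa_n$ with probability at most $2\exp(-2n^{1/3})$. When neither happens for either tuple, the lock opens, and candidate (c) equals the target.

Finally, a hypothesis $h$ disagrees with the observed label with probability $\eta+(1-2\eta)\,\mathrm{err}(h)$. There are polynomially many candidates. So with probability at least $0.99$, a third sample of polynomial size selects one whose error is within $\tau/2$ of the best. $\blacksquare$

### A.5 Proof of Lemma 5

Put $\delta=\gamma/(2\log n)$. Call a batch *extreme* for $g$ if its purity lies outside $[\rho_0-\delta,\ \rho_1+\delta]$. Since $\kappa_n/\delta\to0$, condition (4) implies, for large $n$, that
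$$
\mathrm{Lock}_g(B_0,B_1,z)=0\quad\text{unless $B_0$ or $B_1$ is an extreme batch.}\tag{6}
$$

Suppose that $\mathcal C[A]$ is $(\eta,\varepsilon)$-learnable with $\varepsilon<\pi$, and put $\tau=(\pi-\varepsilon)/2$. Define the following *attack*, which receives a header $w$ and labelled points $(z,y)$. It runs the learner on the examples $((w,z),y)$ to obtain $h$. It then draws $n^2$ further points, and outputs the first $n$ of them with $h(w,z)=1$ and $y=1$. Its time and sample size are at most $n^d$, for a constant $d$ that does not depend on $k$.

Fix any integer $s\ge12d+6$, and let $\ell\to\infty$ with
$$k=s^2\ell,\qquad n=2^{6s\ell},\qquad N=2^k=n^{s/6}\ge n^{2d+1}.$$
Let $\varphi$ be a circuit with $k$ inputs and size at most $k^4$ that has exactly one satisfying assignment $K$. We show that the attack can be used to find $K$. Since security is non-uniform, all vanishing terms below vanish uniformly in $\varphi$.

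Let $F_1,F_2,F_3$ be puncturable pseudorandom functions with independent keys. Their inputs are padded to $n$ bits, and their outputs are read as numbers in $[0,1)$ where needed. Every circuit is padded to size $P(n)$ and then obfuscated with security parameter $n$.

**Step 1: the attack finds an extreme batch.** Let $g(z)=\mathbf 1[F_1(z)<\pi]$ and $w=(k,\ i\mathcal O(\mathrm{Lock}_g))$. These define a concept of $\mathcal C[A]$. Let $D$ be the law of $(w,z)$ for uniform $z$, and run the attack with noise rate $\eta$.

Since $N$ is polynomial in $n$, pseudorandomness gives $\Pr_z[g=1]\ge\pi-\tau$ with probability tending to $1$. Suppose this holds and the learner succeeds. From
$$\mathrm{err}(h)=\Pr[g=1]-\Pr[h=1,g=1]+\Pr[h=1,g=0]\le\pi-2\tau$$
we get
$$\Pr[h=1,g=1]\ \ge\ \Pr[h=1,g=0]+\tau .$$
So the event $\{h=1,\ y=1\}$ has probability at least $\tau/2$. Conditioned on it, $g$ has mean at least $\rho_1(1/2,\eta)$. As $\pi<1/2$, this exceeds $\rho_1$ by a constant.

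The probability that any sampled point repeats is at most $n^{2d}/N\to0$. By Hoeffding's inequality, the attack outputs an extreme batch with probability at least $2/3$, up to a vanishing term.

**Step 2: pseudorandom noise.** For a circuit $T:z\mapsto(g(z),y(z))$, let $\mathrm{Exp}(T)$ be the following experiment. Build the lock for $g$ from $T$ and obfuscate it. Run the attack on points $(z,y(z))$ with $z$ uniform. Declare success if the output is extreme for $g$.

By (A1), replacing $T$ with an equivalent circuit changes the success probability negligibly. Now let $g$ be as in Step 1, and set
$$T^{\mathrm{real}}(z)=\big(g(z),\ g(z)\oplus\mathbf 1[F_2(z)<\eta]\big).$$
Fresh noise and a fixed random noise table give the same experiment unless a point repeats. The header in Step 1 does not depend on $F_2$, so the table may be generated by $F_2$. Hence $\mathrm{Exp}(T^{\mathrm{real}})$ has the success probability of Step 1, up to a vanishing term.

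**Step 3: generating the observed label first.** Choose $r$ with $\delta/8<2^{-r}\le\delta/4$, so that $2^r=O(k)$. Take the code of Lemma 6. Round $\rho_0$ down and $\rho_1$ up to multiples $\bar\rho_0,\bar\rho_1$ of $2^{-r}$. Fix sets $I_0,I_1\subseteq\mathbb F_2^r$ of densities $\bar\rho_0,\bar\rho_1$. Choose $\theta_0,\theta_1\in[0,1]$ with
$$\rho_y=\theta_y\bar\rho_1+(1-\theta_y)\bar\rho_0 .$$

Use disjoint parts of $F_3(z)$ as the coins for drawing three values:

- a bit $y(z)$, equal to $1$ with probability $\eta+(1-2\eta)\pi$;
- a bit $i(z)$, equal to $1$ with probability $\theta_{y(z)}$;
- a uniform vector $u(z)\in\mathbb F_2^r$.

None of these depends on $K$. Define
$$
g^K(z)=\mathbf 1\big[u(z)+\mathrm{Enc}_K(z)\in I_{i(z)}\big],\qquad T^K(z)=(g^K(z),y(z)).
$$
With truly random coins, $g^K(z)$ equals $1$ with probability $\rho_y$ given $y(z)=y$. So for each fixed $z$, the pairs $T^K(z)$ and $T^{\mathrm{real}}(z)$ then have the same law, up to a rounding error of $2^{-\Omega(n)}$.

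Identify $\{0,1\}^k$ with $\{0,\dots,N-1\}$. Let $T_j$ agree with $T^K$ on $z<j$ and with $T^{\mathrm{real}}$ on $z\ge j$. Each of $T_j$ and $T_{j+1}$ is equivalent to a circuit that holds the three keys punctured at $j$, with its value at $j$ hardwired. These two circuits differ only in the hardwired pair, and the whole experiment can be run from either one.

By puncturing security, each hardwired pair may be recomputed from truly random coins. The two pairs then have statistical distance $2^{-\Omega(n)}$. Thus consecutive experiments have negligibly different success probabilities. There are only $N=\mathrm{poly}(n)$ steps, so $\mathrm{Exp}(T^K)$ also succeeds with probability at least $2/3$, up to a vanishing term.

**Step 4: an extreme batch reveals $K$.** Write the Fourier expansion
$$\mathbf 1[v\in I_i]=\bar\rho_i+\sum_{\lambda\ne0}\hat I_i(\lambda)(-1)^{\lambda\cdot v}.$$
Its coefficients are multiples of $2^{-r}$ in $[-1,1]$. Both $\bar\rho_0$ and $\bar\rho_1$ lie in $[\rho_0-\delta/4,\ \rho_1+\delta/4]$. So if $B$ is extreme for $g^K$, then
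$$
\frac{\delta n}{2}\le\Big|\sum_{z\in B}\big(g^K(z)-\bar\rho_{i(z)}\big)\Big|
\le\sum_{\lambda\ne0}\Big|\sum_{z\in B}\hat I_{i(z)}(\lambda)(-1)^{\lambda\cdot u(z)}(-1)^{\lambda\cdot\mathrm{Enc}_K(z)}\Big| .
$$
Some term on the right is at least $\delta^2n/16$. For large $k$, this exceeds $n/k^3$.

Let $\mathrm{Find}(B)$ run the decoder for every $\lambda\ne0$ and both signs, with weights $\pm\hat I_{i(z)}(\lambda)(-1)^{\lambda\cdot u(z)}$. It returns a listed string that satisfies $\varphi$, and fails if there is none. It uses $F_3$ and $\varphi$, but not $K$. It returns $K$ on every extreme batch, and it never returns any other string.

**Step 5: a lock that does not contain $K$.** Define a circuit $\Pi'(B_0,B_1,z)$ as follows. It outputs $0$ if either tuple is not a batch, or if $\mathrm{Find}$ fails on both. Otherwise it has obtained $K$, and uses it to evaluate $\mathrm{Lock}_{g^K}$.

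By (6) and Step 4, $\Pi'$ computes $\mathrm{Lock}_{g^K}$ on all inputs. By (A1), we may use $i\mathcal O(\Pi')$ in $\mathrm{Exp}(T^K)$ at negligible cost.

Each circuit obfuscated above makes $O(n)$ calls to the pseudorandom functions and the encoder, and $O(k)$ calls to the decoder. Its remaining work consists of comparisons, the distance table, and evaluating $\varphi$ on the decoded lists. Since $c_1$ is absolute, one polynomial bounds all these sizes for every $s$, once $n$ is large. This polynomial is $P$. It does not depend on the learner.

**Step 6: a satisfiability algorithm.** Given $\varphi$, we can sample $F_3$, obfuscate $\Pi'$, run the attack on points $(z,y(z))$, and apply $\mathrm{Find}$ to its output. None of this requires $K$, and for large $\ell$ it returns $K$ with probability at least $1/2$. The procedure is a randomised circuit of size $n^{d'}=2^{6d'k/s}$, where $d'$ does not depend on $s$.

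By Valiant and Vazirani (1986), adding $O(k)$ random parity constraints to a satisfiable 3-CNF on $k$ variables leaves exactly one solution with probability $\Omega(1/k)$. The resulting circuit has $k$ inputs and size $O(k^3)$. There are $2^{O(k^3)}$ formulas, so we can repeat the procedure $\mathrm{poly}(k)$ times and fix coins that work for all of them.

After padding $k$ to a multiple of $s^2$, this gives circuits for 3-SAT of size $2^{6d'k/s}\,\mathrm{poly}(k)$ for all large $k$. Since $s$ can be arbitrarily large, this contradicts (A3). $\blacksquare$

### A.6 Proof of Lemma 6

The decoder uses the block elimination of Blum, Kalai and Wasserman (2003). Adversarial positions can leave some blocks of $K$ ambiguous. We bound the ambiguity of each block by a moment argument of the kind used by Raz (2005), and show that the product of these bounds is small.

**The code.** Put $a=s^2$, $b=2s\ell$, $q=2^{2b}$ and $N=2^k$, so that $n=2^{3b}$. Split $K$ into blocks $K_1,\dots,K_a\in\mathbb F_{2^\ell}$. Define
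$$
\psi(v)=(1,v,\dots,v^{2s-1})\in\mathbb F_2^{b},\qquad \Phi(K)=(\psi(K_1),\dots,\psi(K_a))\in\mathbb F_2^{ab}.
$$
By the Vandermonde determinant, any $2s$ or fewer distinct values of $\psi$ are linearly independent over $\mathbb F_2$.

Let $G_1,\dots,G_r$ be independent random polynomials of degree less than $q$ over $\mathbb F_{2^{ab}}$. View them as maps $\{0,1\}^k\to\mathbb F_2^{ab}$, and set
$$\mathrm{Enc}_K(z)=\big(\langle G_i(z),\Phi(K)\rangle\big)_{i\le r}.$$
Then $\lambda\cdot\mathrm{Enc}_K(z)=\langle G_\lambda(z),\Phi(K)\rangle$, where $G_\lambda=\sum_i\lambda_iG_i$. For $\lambda\neq0$, the values of $G_\lambda$ are uniform and $q$-wise independent.

We fix the polynomials so that the following holds.

> **(S)** Let $\lambda\ne0$. Let $R_1,\dots,R_a\subseteq\mathbb F_2^{ab}$ be nonempty sets of size at most $2^b$, with $\prod_j|R_j|\le2^{ab}/(2N)$. Then fewer than $q$ points $z$ have $G_\lambda(z)\in R_1+\dots+R_a$.

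For one choice of $\lambda$ and the sets, the failure probability is at most $\binom Nq(2N)^{-q}\le2^{-q}$. There are at most $2^{k+a^2b2^b}$ choices, which is less than $2^q$ for large $\ell$. So such polynomials exist.

Fix an input to the decoder and a $K$ satisfying (5). We describe a randomised procedure that outputs $K$ with probability at least $n^{-1/3}$.

**Forward pass.** Start with $S_1=B$, $x_1(z)=G_\lambda(z)$ and $\alpha_1=\alpha$. For $j=1,\dots,a$, do the following.

1. Partition $S_j$ into buckets according to the $j$th block $\xi_j(z)\in\mathbb F_2^b$ of $x_j(z)$.
2. Choose $m_j$ uniformly from $\{1,2,4,\dots,n\}$. Keep the buckets with size in $(m_j/2,\,m_j]$, and call their union $S_{j+1}$.
3. Choose a uniform representative $z^*$ in each kept bucket. For every $z$ in that bucket, including $z^*$, set
$$x_{j+1}(z)=x_j(z)+x_j(z^*),\qquad\alpha_{j+1}(z)=\alpha_j(z)\,\alpha_j(z^*).$$

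The first $j$ blocks of $x_{j+1}(z)$ are zero. Let $R_j$ be the set of vectors $x_j(z^*)$. It has one element per kept bucket, so
$$|R_j|\le2^b,\qquad m_j|R_j|\le2n.\tag{7}$$

Put $t_j(z)=\alpha_j(z)(-1)^{\langle x_j(z),\Phi(K)\rangle}$, and define
$$\sigma_1=k^{-3},\qquad\sigma'_j=\sigma_j/(7k),\qquad\sigma_{j+1}=(\sigma_j')^2/2 .$$
Since $a$ is constant, all these numbers are at least $k^{-O_s(1)}$.

Suppose that $\sum_{S_j}t_j\ge\sigma_jn$, as (5) guarantees for $j=1$. There are $3b+1\le7k$ choices of $m_j$. So with probability at least $1/(7k)$,
$$\sum_{z\in S_{j+1}}t_j(z)\ge\sigma_j'n.\tag{8}$$
We have $t_{j+1}(z)=t_j(z)t_j(z^*)$. Given (8), Cauchy–Schwarz therefore yields
$$
\mathbb E\sum_{z\in S_{j+1}}t_{j+1}(z)=\sum_{\text{kept buckets }V}\frac{\big(\sum_{z\in V}t_j(z)\big)^2}{|V|}\ \ge\ (\sigma'_j)^2n .
$$
The sum on the left never exceeds $n$. So it is at least $\sigma_{j+1}n$ with probability at least $\sigma_{j+1}$.

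Hence, with probability at least $k^{-O_s(1)}$, inequality (8) holds for every $j$ and $|S_{a+1}|\ge\sigma_{a+1}n\ge q$. Condition on such an outcome. Every $z\in S_{a+1}$ has $x_{a+1}(z)=0$, so $G_\lambda(z)\in R_1+\dots+R_a$. By (S),
$$\prod_{j=1}^a\frac{2^b}{|R_j|}<2N.\tag{9}$$

**Backward pass.** We guess $K_a,K_{a-1},\dots,K_1$ in turn. Suppose the guesses for all blocks after $j$ are correct. Absorbing their contribution into the sign of $\alpha_j(z)$ gives known weights $\alpha'_j(z)\in[-1,1]$ with
$$t_j(z)=\alpha_j'(z)(-1)^{\langle\xi_j(z),\psi(K_j)\rangle}.$$
By exhaustive search, compute
$$
L_j=\Big\{v\in\mathbb F_{2^\ell}:\ \sum_{z\in S_{j+1}}\alpha'_j(z)(-1)^{\langle\xi_j(z),\psi(v)\rangle}\ge\sigma_j'n\Big\},
$$
and guess a uniform element of $L_j$. By (8), $K_j\in L_j$.

To bound $|L_j|$, let $f(\xi)=\sum_{v\in L_j}(-1)^{\langle\xi,\psi(v)\rangle}$. For uniform $\xi\in\mathbb F_2^b$, the moment $\mathbb Ef^{2s}$ counts the $2s$-tuples from $L_j$ whose $\psi$-values sum to zero. By linear independence, each entry of such a tuple occurs an even number of times. So $\mathbb Ef^{2s}\le(2s|L_j|)^s$.

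Each value of $\xi_j$ occurs at most $m_j$ times in $S_{j+1}$. Hölder's inequality thus gives
$$
\sigma_j'n|L_j|\ \le\ \sum_{z\in S_{j+1}}|f(\xi_j(z))|\ \le\ n\Big(\frac{m_j2^b}{n}\Big)^{1/(2s)}\sqrt{2s|L_j|}.
$$
Together with (7), this yields
$$|L_j|\le\frac{4s}{(\sigma'_j)^{2}}\Big(\frac{2^b}{|R_j|}\Big)^{1/s}.$$
By (9), the lists along the sequence of correct guesses satisfy
$$\prod_j|L_j|\le k^{O_s(1)}N^{1/s}=k^{O_s(1)}n^{1/6}.$$
So the two passes output $K$ with probability at least $k^{-O_s(1)}n^{-1/6}$. This is at least $n^{-1/3}$ for large $\ell$.

**Fixing the coins.** Run the procedure $n^2$ times and list the outputs, discarding any run that meets an empty set. A given $K$ satisfying (5) is missed with probability at most $\exp(-n^{5/3})$. There are $2^{O(nk)}$ choices of $\lambda$, $B$, the weights and $K$. Hence some fixed choice of coins works for all of them.

For fixed $s$ and large $\ell$, each of $q$, $2^\ell$ and $k^{O_s(1)}$ is at most $n$. The encoder and the decoder therefore have size at most $n^{c_1}$ for an absolute constant $c_1$. $\blacksquare$
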